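# Robust Bayesian Optimization for Arbitrary Uncertain Inputs with an Optimal Sampling Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization under input uncertainty compares designs through a kernel on their input distributions, estimated from $m$ samples per distribution. Yang et al. (2023) bound the regret in this setting and prescribe $m\gtrsim n^6/\hat\gamma_n^2$ for $n$ evaluations, where $\hat\gamma_n$ is the maximum information gain. We give an algorithm whose regret on $N$ designs is, with probability $1-\delta$,
$$O\Big(\sqrt{n(1+\hat\gamma_n)L}+n\sqrt{L/m}\Big),\qquad L=O(\ln(nN/\delta)).$$
The bound holds for arbitrary input distributions and for both the linear and the MMD-based kernel. Thus $m\approx n/\hat\gamma_n$ samples give the near-optimal exact-kernel rate. Below this size, the bound is minimax optimal up to a constant when $N\ge16n^2$. Methods that keep only the empirical mean embeddings provably lose a further factor of about $\sqrt{\hat\gamma_n}$. For arbitrary kernel errors of size $e_\varepsilon$, we reduce the penalty from $n^2\sqrt{\hat\gamma_ne_\varepsilon}+n^3e_\varepsilon$ to $n\sqrt{\hat\gamma_ne_\varepsilon}$, which is tight up to logarithms.

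## 1 Introduction

Bayesian Optimization (BO) tunes expensive black-box systems with few evaluations. In manufacturing and control, the design that gets evaluated often differs from the one requested: a part is cut slightly off its specification, or a robot stops beside its target. A request $x$ then produces a hidden input $x'\sim P_x$, and the goal is to maximize the expected response. The distributions $P_x$ can be complicated and may be available only through a simulator. How many simulated inputs does the optimizer need?

One line of work models the distributions directly. Oliveira et al. [1] analyze an upper confidence bound (UCB) rule with exact mean embeddings. Yang et al. [2] introduce AIRBO, whose kernel is built from an estimated Maximum Mean Discrepancy (MMD). For kernel error $e_\varepsilon$, their main theorem gives regret
$$O\Big(\sqrt{n\hat\gamma_n(\hat\gamma_n-\ln\delta)}+n^2\sqrt{(\hat\gamma_n-\ln\delta)e_\varepsilon}+n^3e_\varepsilon\Big).\tag{1}$$
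To reach $\hat\gamma_n\sqrt n$, they take $m$ of order $n^5\hat\gamma_n^{-2}(\hat\gamma_n^4\vee n)\log n$. In a related linear model, Kirschner and Krause [3] retain the usual UCB rate by drawing $t$ samples in round $t$.

A second approach treats the estimated model as misspecified. A uniform error $\epsilon$ costs $\epsilon n\sqrt{\hat\gamma_n}$ in the bounds of [4, 5], and this amplification is necessary in general [6, 7]. With $\epsilon\approx m^{-1/2}$, the penalty is $n\sqrt{\hat\gamma_n/m}$. Maran and Szepesvári [8] remove the amplification for stationary kernels with suitable eigendecay on subdomains. Kernels induced by arbitrary $P_x$ need not have this structure. In supervised distribution regression, Bachoc et al. [9] reduce the required sampling size, but they control average prediction error, whereas optimization requires accuracy at every competing design.

In this work, we remove the amplification of sampling error for all input distributions. We build unbiased features for the MMD-based kernel (Sec. 3.1). We then reconstruct each design from a few others, validate the reconstruction on independent samples, and boost the procedure until every design is covered (Sec. 3.2). A simpler variant handles arbitrary kernel errors (Sec. 3.3). Sec. 4 states the upper and lower bounds, which are summarized below without logarithmic factors.

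| Information used | Result | Approximation penalty | $m$ for the exact-kernel rate |
|---|---|---|---|
| Kernel with error $e_\varepsilon\approx m^{-1/2}$ | [2] | $n^2\sqrt{\hat\gamma_ne_\varepsilon}+n^3e_\varepsilon$ | $n^6/\hat\gamma_n^2$ or more |
| Kernel with error $e_\varepsilon\approx m^{-1/2}$ | Theorems 2, 3(c) | $n\sqrt{\hat\gamma_ne_\varepsilon}$, tight | $n^2$ |
| Empirical mean embeddings | Theorem 3(b) | at least $n\sqrt{\hat\gamma_n/m}$ | at least $n$ |
| The samples themselves | Theorems 1, 3(a) | $n/\sqrt m$, tight | $n/\hat\gamma_n$ |

## 2 Problem Formulation

We first describe the optimization problem and then the surrogate model.

### 2.1 Optimization with Sampled Input Distributions

Let $\mathcal X$ be a set of $N\ge2$ designs, finite unless stated otherwise. In round $t$ the learner queries $x_t$ and observes $y_t=f(x_t')+\zeta_t$, where $x_t'\sim P_{x_t}$ is hidden. The objective and the cumulative regret are
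$$F(x)=\hat f(P_x)=\mathbb E_{P_x}[f],\qquad R_n=\sum_{t=1}^n\big(F(x^*)-F(x_t)\big),$$
where $x^*$ maximizes $F$. Given the past and $x_t$, the total noise $\nu_t=y_t-F(x_t)$ has mean zero and variance at most $\sigma_\nu^2$. This is weaker than the sub-Gaussian condition in [2].

The distributions are unknown. The learner may draw at most $m$ samples from each $P_x$, and each draw is independent of everything before it. No function values are observed at these samples.

### 2.2 Kernels over Distributions

Let $k$ be a continuous kernel with $\mathbb E_{u\sim P_x}k(u,u)\le1$ for all $x$. Write $\psi_x=\mathbb E_{u\sim P_x}k(u,\cdot)$ for the mean embedding. We consider the linear kernel of [1] and the MMD-based kernel of [2]:
$$\hat k(P_x,P_z)=\langle\psi_x,\psi_z\rangle\qquad\text{or}\qquad \hat k(P_x,P_z)=\exp(-\alpha\|\psi_x-\psi_z\|^2).$$
Set $c=1$ in the first case and $c=\lceil\alpha\rceil$ in the second.

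As in [2], we assume $\|\hat f\|_{\hat k}\le b$, and we need this only for the restriction of $\hat f$ to $\{P_x:x\in\mathcal X\}$. Equivalently, for any feature map with $\hat k(P_x,P_z)=\langle\Phi_x,\Phi_z\rangle$,
$$F(x)=\langle\theta,\Phi_x\rangle\quad\text{for some }\|\theta\|\le b.$$
Since $\|\Phi_x\|\le1$, we have $|F|\le b$. The learner knows $b$ and $\sigma_\nu$.

The maximum information gain is
$$\hat\gamma_t=\sup_{x_1,\dots,x_t\in\mathcal X}\tfrac12\ln\det\big(\mathbf I+[\hat k(P_{x_i},P_{x_j})]_{i,j\le t}\big),$$
with repetitions allowed. The regularizer $1+2/n$ used in [2] changes this by at most a factor of three. Our algorithms do not need to know $\hat\gamma_n$.

For a family of vectors $U=(U_x)$ and finitely supported coefficients $a$, write $U[a]=\sum_xa(x)U_x$. We denote the coordinate vector of $x$ by $\mathbf 1_x$, and use the Euclidean norm for coefficients.

## 3 Proposed Method

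We use phased elimination, as in [4, 5, 7]. Start with $\mathcal A_1=\mathcal X$. Phase $\ell=1,2,\dots$ sets $r=4^\ell$ and $\lambda=1/r$. It may *halt*, in which case all remaining rounds query one arbitrary design of $\mathcal A_\ell$. Otherwise it queries designs in $\mathcal A_\ell$, forms estimates $\tilde F$, and keeps
$$\mathcal A_{\ell+1}=\Big\{x\in\mathcal A_\ell:\ \tilde F(x)\ge\sup_{z\in\mathcal A_\ell}\tilde F(z)-24b\sqrt\lambda\Big\}.$$
The algorithm ends after $n$ queries. Throughout,
$$\kappa=1+\lfloor\sigma_\nu^2/b^2\rfloor,\qquad L=\lceil\ln(4n^2N/\delta)\rceil.$$

### 3.1 Estimating the Features without Bias

For the linear kernel, take $\Phi_x=\psi_x$ and $Z_x=k(u,\cdot)$ with $u\sim P_x$. For the MMD-based kernel, take
$$\Phi_x=e^{-\alpha\|\psi_x\|^2}\bigoplus_{j\ge0}\sqrt{\frac{(2\alpha)^j}{j!}}\;\psi_x^{\otimes j}.$$
Substituting an empirical embedding here would introduce bias. We therefore truncate the series at random, following Cesa-Bianchi et al. [10], and handle the exponential with the Poisson estimator (see [11]).

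Draw independently $J$ with $\mathbb P(J\ge j)=(1+1/c)^{-j}$ for $j\ge0$, and $J'\sim\mathrm{Poisson}(c^2)$. Let $\bar\psi_1,\dots,\bar\psi_J$ be empirical embeddings of $c$ fresh samples each, and let $v_i,v_i'$ be further samples from $P_x$. Define $Z_x=\xi Y$, where
$$\xi=\prod_{i=1}^{J'}\Big(1-\frac{\alpha}{c^2}k(v_i,v_i')\Big),\qquad Y=\bigoplus_{j=0}^{J}\Big(1+\frac1c\Big)^j\sqrt{\frac{(2\alpha)^j}{j!}}\;\bar\psi_1\otimes\cdots\otimes\bar\psi_j.$$
The inner product of two such vectors is a finite sum of products of values of $k$. Appendix A shows that $\mathbb EZ_x=\Phi_x$ and $\mathbb E\|Z_x\|^2\le150$.

We use at most $Q=\lfloor m/(12c^2)\rfloor$ copies of each $Z_x$. In the unlikely event that they require more than $m$ samples, the algorithm halts.

### 3.2 Boosting Validated Reconstructions

We seek a small set of *anchors* and, for each active design, weights $w_x$ on the anchors with $\|w_x\|\le1$ and $\Phi[w_x]\approx\Phi_x$. This is an approximate volumetric spanner [12].

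The difficulty is that weights fitted to estimated features can align with the estimation errors. The errors then accumulate in proportion to $\|w_x\|_1$, which can be of order $\sqrt{\hat\gamma_n}$. On an independent sample they accumulate only in proportion to $\|w_x\|$, so a second sample can detect a misleading fit. We show that most designs pass this test when the anchors are random. Reweighting in the manner of Clarkson [13] and Freund [14] then covers every design.

A phase proceeds as follows.

1. **Sample.** Halt if $r>r_0:=Q/(2\cdot10^6L)$. Otherwise, for every $x\in\mathcal A_\ell$ and $s=1,\dots,8L$, form $U_x^s$ and $V_x^s$. Each is an average of $60000\,r$ fresh copies of $Z_x$.

2. **Boost.** A *run of size $M$* consists of trials $s=1,\dots,8L$, each with three steps.
   - *Draw.* Let $p_s(x)\propto16^{j_s(x)}$ on $\mathcal A_\ell$, where $j_s(x)$ counts the earlier trials of this run that rejected $x$. The anchor set $S$ consists of the distinct values among $M$ independent draws from $p_s$.
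   - *Fit.* For $x\in S$, put $w_x=\mathbf 1_x$. For the other active designs, put
   $$w_x=\arg\min_{w\in\mathbb R^S}\ \|U_x^s-U^s[w]\|^2+\lambda\|w\|^2.$$
   - *Test.* With $a_x=\mathbf 1_x-w_x$, accept $x$ if $\|w_x\|\le1$ and $\|V^s[a_x]\|\le3\sqrt\lambda$. Otherwise reject it.

   The run *succeeds* if every active design is accepted at least $4L$ times.

3. **Select.** Perform a run for each power of two $M\le n$, using the same $U^s,V^s$. Keep the smallest successful run, and halt if there is none.

4. **Query.** For each trial of that run, query each anchor $z$ a further $\kappa r$ times, and let $\bar y_z$ be the average. Let $\tilde F(x)$ be the median of $\sum_zw_x(z)\bar y_z$ over the trials that accepted $x$.

All steps use only inner products, and the computation is polynomial in $N$, $m$, $n$ and $L$.

### 3.3 Working with an Arbitrary Kernel Estimate

Suppose the learner has only a symmetric estimate $\tilde k$, possibly indefinite, with a known error level $e_\varepsilon>0$. Let $\tilde{\mathbf K}$ denote its matrices. We then choose anchors greedily by their variance, much as in [4].

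Start each phase with $S=\emptyset$ and repeat the following. Halt if $e_\varepsilon(|S|+1)>\lambda/2$. Otherwise compute, for each active $x\notin S$,
$$q(x)=\min\big\{a^\top(\tilde{\mathbf K}+\lambda\mathbf I)a:\ a=\mathbf 1_x-w,\ w\in\mathbb R^S\big\}.$$
If some $q(x)>3\lambda$, add one such $x$ to $S$. If there is none, leave the loop.

Let $w_x$ be the final minimizers, with $w_x=\mathbf 1_x$ on $S$. Query each anchor $\kappa rL_S$ times, where
$$L_S=\big\lceil\min\{\ln N,2|S|\}+\ln(2n/\delta)\big\rceil,$$
and return $\tilde F(x)=\sum_zw_x(z)\bar y_z$.

## 4 Theoretical Analysis

Below, $C$ is a universal constant and $\delta\in(0,1)$. Our main result is the following.

**Theorem 1.** *In the setting of Section 2, with either kernel, the algorithm of Section 3.2 draws at most $m$ samples from each $P_x$. With probability at least $1-\delta$,*
$$R_n\le C\Big((b+\sigma_\nu)\sqrt{n(1+\hat\gamma_n)L}+c\,b\,n\sqrt{L/m}\Big).$$

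The proof is in Appendix B.3.

For fixed $\alpha$, the first term dominates once $m\ge n/(1+\hat\gamma_n)$. It is optimal up to logarithms even when the kernel is known: Ma and Scarlett [15] prove a lower bound of order $\sqrt{n\gamma_n/\log n}$ for every non-constant continuous kernel on a compact domain.

If $(1+\hat\gamma_n)L=o(n)$, the regret is sublinear as soon as $m/L\to\infty$. By comparison, (1) with $e_\varepsilon\approx m^{-1/2}$ is sublinear only when $m\gg n^4$. On a compact subset of $\mathbb R^d$ with Hölder continuous $F$, one can apply the theorem to a net of size $n^{O(d)}$ at an additive cost of $O(1)$.

We next return to the error model behind (1), which also covers Nyström estimates.

**Assumption 1.** The estimate $\tilde k$ is fixed before the first query. With probability at least $1-\varepsilon$, we have $|\tilde k(P_x,P_z)-\hat k(P_x,P_z)|\le e_\varepsilon$ for all $x,z\in\mathcal X$.

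**Remark.** The assumption in [2] is stated for each pair, and its proof applies it to all Gram entries and test points together. We state this simultaneous form explicitly. On a finite domain, it follows from the pairwise form at level $\varepsilon/N^2$.

**Theorem 2 (Arbitrary kernel errors).** *Let Assumption 1 hold, let $\nu_t$ be conditionally $\sigma_\nu$-sub-Gaussian, and allow $N=\infty$. Put $\bar n=\min\{n,\lceil1/e_\varepsilon\rceil\}$ and $\Gamma=1+\hat\gamma_{\bar n}$. With probability at least $1-\delta-\varepsilon$, the algorithm of Section 3.3 satisfies*
$$R_n\le C\Big((b+\sigma_\nu)\sqrt{n\Gamma\big(\min\{\Gamma,\ln N\}+\ln(2n/\delta)\big)}+b\,n\sqrt{\Gamma e_\varepsilon}\Big).$$

The proof, in Appendix B.4, applies to any kernel $\hat k$ bounded by one. Relative to (1), the middle term is smaller by a factor of $n$ and the cubic term is absent.

Finally, we show what each kind of information allows.

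**Theorem 3 (Lower bounds).** *In each case below, every learner has an instance as in Section 2, with $b$-sub-Gaussian noise, on which the stated bound holds with probability at least $1/2$.*

*(a) Suppose the learner sees $m$ samples from each $P_x$, and $N>4n$. Put $\alpha_0=1$ for the linear kernel and $\alpha_0=\min\{\alpha,1\}$ for the MMD-based kernel. The instance has $\hat\gamma_n\le\ln(1+n)$, and*
$$R_n\ge\sqrt{\alpha_0/2}\;b\,n\min\Big\{1,\sqrt{\ln(N/(4n))/m}\Big\}.$$

*In (b) and (c), the kernels $k$ and $\hat k$ are linear, $N=4n$, and $d\ge4\ln(64n)$ is any integer. The instance has $\hat\gamma_n\le d\ln(1+n)$.*

*(b) If the learner sees the $m$ samples of each $P_x$ only through their empirical mean embedding, then*
$$R_n\ge\tfrac18\,b\,n\min\big\{1,\sqrt{d/m}\big\}.$$

*(c) If the learner sees the distributions only through a worst-case $\tilde k$ with uniform error at most $e_\varepsilon$, then*
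$$R_n\ge\tfrac18\,b\,n\min\big\{1,\sqrt{d\,e_\varepsilon/\ln(64n)}\big\}.$$

The proof is in Appendix B.5. Part (b) shows that no bandit algorithm run on the empirical embeddings, including those designed for misspecification, can attain Theorem 1 in general.

**Corollary 1.** *Let $N\ge16n^2$, $\gamma\ge\ln(1+n)$ and $1\le m\le n/\gamma$. Over instances with $\sigma_\nu=b$ and $\hat\gamma_n\le\gamma$, the minimax expected regret with $m$ samples per design is*
$$\Theta\Big(b\,n\min\big\{1,\sqrt{\ln N/m}\big\}\Big),$$
*with constants depending only on $\alpha$.*

For the upper bound, take $\delta=1/N$ in Theorem 1 and use $R_n\le2bn$, $L=O(\ln N)$ and $\sqrt{n\gamma}\le n/\sqrt m$. For the lower bound, use Theorem 3(a) and $\ln(N/(4n))\ge\frac12\ln N$.

## 5 Discussion and Conclusion

Robust BO with arbitrary uncertain inputs needs about $n/\hat\gamma_n$ samples per distribution to match the exact-kernel rate, and fewer do not suffice in the worst case. Reaching this size requires using the samples beyond their mean embeddings.

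Our guarantees concern elimination algorithms, and we do not claim them for the UCB rule of AIRBO. The constants are not optimized, and we report no experiments. Theorem 1 uses samples that are independent across designs. It would be useful to know whether the test step can be combined with Nyström compression at no statistical cost.

## A Feature Estimator Error Bound

**Lemma 1.** *For either kernel, $\mathbb EZ_x=\Phi_x$ and $\mathbb E\|Z_x\|^2\le150$. The probability that $Q$ independent copies require more than $12c^2Q$ samples is at most $e^{-Q}$.*

*Proof.* The linear case is immediate. For the MMD-based kernel, put $\mu=\|\psi_x\|^2\le1$. Independent $v,v'\sim P_x$ satisfy $\mathbb Ek(v,v')=\mu$ and $\mathbb Ek(v,v')^2\le1$. The Poisson generating function gives
$$\mathbb E\xi=e^{-\alpha\mu},\qquad \mathbb E\xi^2\le e^{-2\alpha\mu+\alpha^2/c^2}\le e^{-2\alpha\mu+1}.$$
The $j$-th component of $Y$ has mean $\sqrt{(2\alpha)^j/j!}\,\psi_x^{\otimes j}$. Also, $\bar\mu:=\mathbb E\|\bar\psi_1\|^2\le\mu+(1-\mu)/c\le1$. Hence
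$$\mathbb E\|Y\|^2=\exp\big(2\alpha(1+1/c)\bar\mu\big)\le\exp\big(2\alpha(\mu+2/c)\big)\le e^{2\alpha\mu+4}.$$
Since $\xi$ and $Y$ are independent, $\mathbb EZ_x=\Phi_x$ and $\mathbb E\|Z_x\|^2\le e^5<150$.

One copy uses $cJ+2J'$ samples. Using $e^t-1\le2t$ on $[0,1]$,
$$\mathbb E\exp\Big(\frac{cJ+2J'}{4c^2}\Big)=\frac{\exp\big(c^2(e^{1/(2c^2)}-1)\big)}{1-c(e^{1/(4c)}-1)}\le2e\le e^2.$$
Markov's inequality bounds the stated probability by $e^{2Q-3Q}$. ∎

Consequently, the averages in Section 3.2 are independent and unbiased, with
$$\mathbb E\|U_x^s-\Phi_x\|^2\le\lambda/400,\qquad\mathbb E\|V_x^s-\Phi_x\|^2\le\lambda/400.\tag{2}$$

## B Proofs of Section 4

### B.1 From Phase Accuracy to Regret

Let $\mathbf K_S$ be the exact Gram matrix of a finite set $S$. The sequence $\hat\gamma_t$ is nondecreasing, and repeating each point of $S$ exactly $r$ times shows that
$$\ln\det(\mathbf I+r\mathbf K_S)\le2\hat\gamma_{r|S|}.\tag{3}$$

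**Lemma 2.** *Let $D,r_1>0$ and $\bar r=\min\{n/D,r_1\}$. Suppose that:*

1. *every completed phase has $|\tilde F-F|\le12b\sqrt\lambda$ on its active set;*
2. *every started phase with $r\le\bar r$ does not halt and uses at most $Dr$ queries.*

*Then $R_n\le288\,b\sqrt{nD}+96\,b\,n/\sqrt{r_1}$.*

*Proof.* By the first condition, $x^*$ is never eliminated, and each design in $\mathcal A_{\ell+1}$ has gap at most $48b\,2^{-\ell}$. Thus designs in $\mathcal A_\ell$ have gap at most $96b\,2^{-\ell}$. This also holds for $\ell=1$, because $|F|\le b$.

The phases with $4^\ell\le\bar r$ cost at most $96bD\sum_{4^\ell\le\bar r}2^\ell\le192bD\sqrt{\bar r}$. Every other round costs at most $96b/\sqrt{\bar r}$. Finally, $D\sqrt{\bar r}\le\sqrt{nD}$ and $n/\sqrt{\bar r}\le\sqrt{nD}+n/\sqrt{r_1}$. ∎

### B.2 Error Estimates for Validated Reconstructions

In this subsection we ignore the cap of $m$ raw samples and condition on the history before a phase. For fixed $M$, the distribution $p_s$ depends only on earlier trials of that run. It is therefore independent of $U^s$ and $V^s$.

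The next lemma is the main step. It uses the leave-one-out symmetry familiar from random-design regression [16].

**Lemma 3.** *In a trial with any fixed distribution $p$, the expected $p$-mass of the rejected designs is at most*
$$\frac{8\hat\gamma_{r(M+1)}}{M+1}+\frac1{64}.$$

*Proof.* Drop the index $s$. Draw $z_1,\dots,z_{M+1}$ from $p$, independently of each other and of $U,V$. Let $S^+$ be the set of their values. Call $j\in S^+$ *bad* if it is rejected with anchor set $S^+\setminus\{j\}$.

For each $i$, consider the event that $z_i$ is rejected when the other $M$ draws supply the anchors. Its probability is the expected rejected mass. Anchors are always accepted, so this event forces $z_i$ to occur exactly once and to be bad. Summing over $i$ gives
$$\mathbb E\,p(\text{rejected})\le\frac{\mathbb E\,\#\{\text{bad }j\}}{M+1}.\tag{4}$$

Fix $S^+$ and let $\mathbf K_U$ be the Gram matrix of $(U_j)_{j\in S^+}$. Put $\mathbf G=\lambda(\mathbf K_U+\lambda\mathbf I)^{-1}$, so that $0\prec\mathbf G\preceq\mathbf I$. The leave-one-out residual $a_j=\mathbf 1_j-w_j$ minimizes $a^\top(\mathbf K_U+\lambda\mathbf I)a$ subject to $a(j)=1$. Therefore
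$$a_j=\frac{\mathbf G\mathbf 1_j}{\mathbf G_{jj}},\qquad\|U[a_j]\|^2+\lambda\|w_j\|^2=\frac{\lambda}{\mathbf G_{jj}}-\lambda.$$
If $\mathbf G_{jj}\ge1/2$, then $\|w_j\|\le1$ and
$$\|V[a_j]\|\le\sqrt\lambda+2\|(V-U)[\mathbf G\mathbf 1_j]\|.$$
So a bad $j$ has $\mathbf G_{jj}<1/2$ or $\|(V-U)[\mathbf G\mathbf 1_j]\|^2>\lambda$.

For any family $W$ and any matrix with $\|\mathbf B\|_{\rm op}\le1$, the Hilbert–Schmidt norm satisfies
$$\sum_j\|W[\mathbf B\mathbf 1_j]\|^2\le\sum_j\|W_j\|^2.\tag{5}$$
It follows that
$$\#\{\text{bad }j\}\le2\operatorname{tr}(\mathbf I-\mathbf G)+\lambda^{-1}\sum_{j\in S^+}\|V_j-U_j\|^2.\tag{6}$$

To bound the trace, use the ridge identity
$$\lambda\operatorname{tr}(\mathbf I-\mathbf G)=\min_{\mathbf W}\sum_j\Big(\|U[(\mathbf I-\mathbf W)\mathbf 1_j]\|^2+\lambda\|\mathbf W\mathbf 1_j\|^2\Big).$$
The minimizer is $\mathbf W=\mathbf I-\mathbf G$, and the value follows by diagonalizing $\mathbf K_U$. For the exact features, the same problem has minimizer $\mathbf H=\mathbf K_{S^+}(\mathbf K_{S^+}+\lambda\mathbf I)^{-1}$ and value $\lambda\operatorname{tr}\mathbf H$. Substitute $\mathbf W=\mathbf H$ above, write $U=\Phi+(U-\Phi)$, and apply (5):
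$$\operatorname{tr}(\mathbf I-\mathbf G)\le2\operatorname{tr}\mathbf H+2\lambda^{-1}\sum_{j\in S^+}\|U_j-\Phi_j\|^2.\tag{7}$$
By $t/(1+t)\le\ln(1+t)$ and (3), we have $\operatorname{tr}\mathbf H\le2\hat\gamma_{r(M+1)}$. Now (2), (6) and (7) give
$$\mathbb E\,\#\{\text{bad }j\}\le8\hat\gamma_{r(M+1)}+\frac{4+2}{400}(M+1).$$
Since $6/400<1/64$, the claim follows from (4). ∎

**Lemma 4.** *If $M+1\ge512\,\hat\gamma_{r(M+1)}$, the run of size $M$ fails with probability at most $Ne^{-L}$.*

*Proof.* Let $W_s=\sum_x16^{j_s(x)}$. By Lemma 3, each trial rejects conditional expected mass at most $1/32$. Hence $\mathbb EW_{8L+1}\le N(1+15/32)^{8L}$. If the run fails, some design is rejected more than $4L$ times, so $W_{8L+1}\ge4^{8L}$. By Markov's inequality, this has probability at most $N(47/128)^{8L}\le Ne^{-L}$. ∎

**Lemma 5.** *The probability that a phase is completed with $|\tilde F(x)-F(x)|>12b\sqrt\lambda$ for some active $x$ is at most $(n+1)Ne^{-L}$.*

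*Proof.* Suppose $8L$ adapted events each have conditional probability at most $1/64$. A union bound over subsets shows that at least $L$ of them occur with probability at most
$$\binom{8L}{L}64^{-L}\le(e/8)^L\le e^{-L}.\tag{8}$$

Fix $M$ and $x$. Call trial $s$ *misleading* if $\|w_x\|\le1$ and $\|(V^s-\Phi)[a_x]\|>\sqrt\lambda$. Condition on the earlier trials of this run, on $S$, and on $U^s$. This fixes $a_x$, while the vectors $V_z^s-\Phi_z$ remain independent and centered. If $\|w_x\|\le1$, then $\|a_x\|^2\le2$, so
$$\mathbb E\|(V^s-\Phi)[a_x]\|^2=\sum_za_x(z)^2\,\mathbb E\|V_z^s-\Phi_z\|^2\le\lambda/200.$$
A trial is thus misleading with conditional probability at most $1/200$. Apply (8) and take a union bound over $x$ and $M$. Outside probability $nNe^{-L}$, each design has fewer than $L$ misleading trials in every run, including the selected one.

Now condition on Steps 1–3. These fix the weights and determine whether the phase fits within the horizon. Suppose it does, and write $\bar\nu_z=\bar y_z-F(z)$. Call a trial *noisy* for $x$ if it accepts $x$ and $|\langle w_x,\bar\nu\rangle|>8b\sqrt\lambda$. The noise terms are martingale differences, so in an accepting trial $\langle w_x,\bar\nu\rangle$ has conditional second moment at most $\sigma_\nu^2/(\kappa r)\le b^2\lambda$. By Chebyshev's inequality and (8), outside probability $Ne^{-L}$ each design has fewer than $L$ noisy trials.

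In an accepting trial that is neither misleading nor noisy, $\|\Phi[a_x]\|\le4\sqrt\lambda$. Therefore
$$\Big|\sum_zw_x(z)\bar y_z-F(x)\Big|\le b\|\Phi[a_x]\|+|\langle w_x,\bar\nu\rangle|\le12b\sqrt\lambda.$$
At least $4L$ trials accept $x$, and fewer than $2L$ are misleading or noisy. The median therefore obeys the same bound. ∎

### B.3 Proof of Theorem 1

If $m<12c^2$, the claim follows from $R_n\le2bn$. Otherwise $Q\ge m/(24c^2)$.

A phase uses $960000\,Lr$ copies of each active $Z_x$. Summing over $r=4^\ell\le r_0$ gives at most $\frac43\cdot960000\,Lr_0\le Q$ copies. If any are drawn, then $r_0\ge4$ and so $Q\ge L$. By Lemma 1, the algorithm agrees with its uncapped version outside probability $Ne^{-L}$.

Let $M^*$ be the power of two in $[512(1+\hat\gamma_n),\,1024(1+\hat\gamma_n))$, and put $D=8L\kappa M^*$. Consider a phase with $r\le\min\{n/D,r_0\}$. Then $r(M^*+1)\le n$, so a run of size $M^*$ is performed and Lemma 4 applies to it. If this run succeeds, the phase does not halt and uses at most $Dr$ queries.

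At most $n$ phases start. By Lemmas 4 and 5, both conditions of Lemma 2 hold with $r_1=r_0$, outside total probability
$$Ne^{-L}+n(n+2)Ne^{-L}\le4n^2Ne^{-L}\le\delta.$$
The theorem follows from Lemma 2, since $b\sqrt\kappa\le b+\sigma_\nu$ and $1/r_0=O(c^2L/m)$. ∎

### B.4 Proof of Theorem 2

Condition on an estimate $\tilde k$ that satisfies the uniform error bound. Whenever $q(x)$ is computed, the error matrix on $S\cup\{x\}$ has operator norm at most $e_\varepsilon(|S|+1)\le\lambda/2$. On that set,
$$\mathbf K+\tfrac\lambda2\mathbf I\preceq\tilde{\mathbf K}+\lambda\mathbf I\preceq\mathbf K+\tfrac{3\lambda}2\mathbf I.\tag{9}$$

*Accuracy.* When the loop ends, (9) gives $\|\Phi[a_x]\|^2+\frac\lambda2(1+\|w_x\|^2)\le3\lambda$ for active $x\notin S$. Hence every active design has $\|\Phi[a_x]\|\le\sqrt{3\lambda}$ and $\|w_x\|\le\sqrt5$.

For a unit vector $u\in\mathbb R^S$ fixed before the queries, sub-Gaussianity yields
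$$\mathbb P\big(|\langle u,\bar\nu\rangle|>b\sqrt{2\lambda}\big)\le2e^{-L_S}.$$
If $\ln N\le2|S|$, apply this to the directions of the nonzero $w_x$. Otherwise, apply it to a $\frac12$-net of the unit sphere with at most $5^{|S|}\le e^{2|S|}$ points, which gives $\|\bar\nu\|\le2b\sqrt{2\lambda}$. In both cases, outside probability $\delta/n$, all active designs satisfy
$$|\tilde F(x)-F(x)|\le(\sqrt3+\sqrt{40})\,b\sqrt\lambda\le12b\sqrt\lambda.$$
At most $n$ phases make queries, and phases with $S=\emptyset$ have no noise. So the first condition of Lemma 2 holds with probability at least $1-\delta$.

*Number of anchors.* The quantity $q(x)$ is a Schur complement. Each added anchor therefore multiplies $\det(\tilde{\mathbf K}_S+\lambda\mathbf I)$ by more than $3\lambda$. By (9), every set built by the loop satisfies
$$(3\lambda)^{|S|}\le(3\lambda/2)^{|S|}\det(\mathbf I+r\mathbf K_S).$$
With (3), this gives $|S|\le3\hat\gamma_{r|S|}$. The halting rule also ensures $r|S|\le1/(2e_\varepsilon)$.

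Set
$$s_0=\lfloor3\hat\gamma_{\bar n}\rfloor+1,\qquad r_1=\frac1{2e_\varepsilon s_0},\qquad D=\kappa s_0\big\lceil\min\{\ln N,2s_0\}+\ln(2n/\delta)\big\rceil,$$
and let $r\le\min\{n/D,r_1\}$. Then $rs_0\le\bar n$. If $|S|$ reached $s_0$, we would have $s_0\le3\hat\gamma_{\bar n}$, a contradiction. Hence $|S|+1\le s_0$ throughout, so $e_\varepsilon(|S|+1)\le\lambda/2$ and the phase does not halt. It uses at most $Dr$ queries. Lemma 2 and $s_0\le3\Gamma$ finish the proof. ∎

### B.5 Proof of Theorem 3

All instances have $\zeta_t=0$.

**(a)** Take $k(u,v)=\max\{0,1-|u-v|\}$ on $\mathbb R$, and put
$$\eta=\min\Big\{1,\sqrt{\ln(N/(4n))/m}\Big\},\qquad\beta=b\sqrt{\alpha_0/2},\qquad f=\beta\big(k(1,\cdot)-k(0,\cdot)\big).$$
Let $P^0$ and $P^1$ be Bernoulli distributions with means $1/2$ and $(1+\eta)/2$. Their objective values are $0$ and $\beta\eta$, and their squared MMD is $\eta^2/2$.

For the linear kernel, $\|\hat f\|_{\hat k}\le\|f\|_k=b$. For the MMD-based kernel, the squared norm of $\hat f$ on $\{P^0,P^1\}$ is
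$$\frac{\beta^2\eta^2}{1-e^{-\alpha\eta^2}}\le\frac{2\beta^2}{\alpha_0}=b^2.$$
Observations lie in $[-\beta,\beta]$, so the noise is $b$-sub-Gaussian. Gram matrices have rank at most two, so $\hat\gamma_n\le\ln(1+n)$.

Give the learner all its samples in advance. Under $\mathbb P_0$, every design has distribution $P^0$. Under $\mathbb P_x$, design $x$ has $P^1$ instead. Let $E_x$ be the event that $x$ is ever queried, and choose $x$ with $\mathbb P_0(E_x)\le n/N$.

Given the samples, the two interactions have the same law until $x$ is first queried. Writing $\Lambda$ for the likelihood ratio of the $m$ samples of $x$, we obtain
$$\mathbb P_x(E_x)=\mathbb E_0[\Lambda\,\mathbb 1_{E_x}]\le\sqrt{\mathbb E_0[\Lambda^2]\,\mathbb P_0(E_x)}\le\sqrt{(1+\eta^2)^m\,n/N}\le\tfrac12.$$
Outside $E_x$, the regret is $n\beta\eta$.

**Common construction for (b) and (c).** We adapt the nearly orthogonal instances of [6, 7]. Draw independent $g_x\sim\mathcal N(0,s^2\mathbf I_d)$ for the $N=4n$ designs, and an independent uniform $x^*$. Put $\omega=g_{x^*}/\|g_{x^*}\|$. By the chi-square Chernoff bounds, outside probability $2Ne^{-d/4}\le1/8$,
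$$s\sqrt d/2\le\|g_x\|\le2s\sqrt d\quad\text{for all }x.\tag{10}$$

In both cases, the learner's initial information will be a function of $(g_x)$. Queries away from $x^*$ will return independent draws from one fixed law. Compare with the interaction in which every query returns a draw from that law. Its queries are independent of $x^*$, and the two interactions agree until $x^*$ is first queried. So $x^*$ is queried with probability at most $n/N=1/4$.

The features will have dimension at most $d+1$, which gives $\hat\gamma_n\le d\ln(1+n)$ for admissible instances. By averaging, it suffices to show that with probability at least $1/2$ the random instance is admissible and has the stated regret.

**(b)** Take $s^2=1/(8\max\{m,d\})$ and $f=b\langle\omega,\cdot\rangle$. Let $\Pi$ be the projection onto $\omega^\perp$, and set
$$P_{x^*}=\delta_{g_{x^*}},\qquad P_x=\mathcal N(\Pi g_x,\ ms^2\omega\omega^\top)\quad(x\ne x^*).$$
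Given this instance, the variables $\langle g_x,\omega\rangle$ for $x\ne x^*$ are independent $\mathcal N(0,s^2)$. Hence $(g_x)$ has exactly the conditional law of the empirical means, and we give it to the learner in their place. Queries away from $x^*$ return $\mathcal N(0,b^2ms^2)$, which is $b$-sub-Gaussian.

On (10), we have $\mathbb E_{P_x}\|u\|^2\le4ds^2+ms^2\le1$, so the instance is admissible. Every $x\ne x^*$ has gap at least
$$bs\sqrt d/2\ge\tfrac b8\min\big\{1,\sqrt{d/m}\big\}.$$
With probability at least $5/8$, (10) holds and $x^*$ is never queried.

**(c)** Take $s^2=\min\{e_\varepsilon/(2\ln(64n)),\,1/(8d)\}$. Put $h_{x^*}=0$ and $h_x=\langle g_x,\omega\rangle$ for $x\ne x^*$. Define
$$P_x=\delta_{(g_x,h_x)},\qquad f=\frac b{\sqrt2}\langle(\omega,-1),\cdot\rangle,\qquad\tilde k(P_x,P_z)=\langle g_x,g_z\rangle.$$
Queries away from $x^*$ return $0$, and the kernel error is $h_xh_z$. By the Gaussian tail bound, outside probability $1/8$ we have $h_x^2\le2s^2\ln(64n)\le e_\varepsilon$ for all $x$.

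On (10), we have $\|(g_x,h_x)\|^2\le8ds^2\le1$. Every $x\ne x^*$ has gap at least
$$\frac{bs\sqrt d}{2\sqrt2}\ge\frac b8\min\Big\{1,\sqrt{d\,e_\varepsilon/\ln(64n)}\Big\}.$$
With probability at least $1-\frac18-\frac18-\frac14=\frac12$, both events hold and $x^*$ is never queried. ∎
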